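# Noncomputability of Optimal Implementable Sensor Activation in Discrete-Event Systems with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked discrete-event system, an agent switches sensors on and off over channels with bounded delays. Hou, Weng, and Li minimize sensor activation under two conditions: strings that can look alike receive the same command (implementability), and delays never affect what is seen. We determine how much of the saving from dropping the second condition an algorithm can obtain. We consider language-based policies for one agent, with first-in-first-out channels, events of unit duration, and total delay bound $D$. If an implementable policy meets a specification with at most $k$ sensors on at a time, then a finite-state one using at most $k+k^2+\dots+k^{D+1}$ can be computed. This is asymptotically optimal. For all $D\ge1$ and $k\ge2$, there is a finite plant with $k+(k-1)k^D$ sensors in which $k$ at a time suffice, but every computable implementable policy that meets the specification must at some point activate all of them. For $D\ge2$, there is a six-sensor plant in which the only computable such policy keeps every sensor on forever, although this policy is not minimal. Whether any sensor can ever be switched off is decidable for $D\le1$ and undecidable for every $D\ge2$.

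## I. Introduction

Sensors consume energy and bandwidth, so an agent that monitors a discrete-event system (DES) should use as few as its task allows. For a fixed selection of sensors, the minimum is already hard to approximate [2]. Dynamic activation lets the selection depend on past observations. Without delays, suitable sensor activation policies (SAPs) can be computed by a game on state estimates [3], [5], or by deleting activations one at a time [4]. SAPs with delayed observations have recently been synthesized for opacity in [6].

Hou, Weng, and Li [1] study sensor activation when both observations and commands are delayed. They call an SAP *delay feasible* if it satisfies two conditions. Condition C1 says that the delays never affect whether an event is seen. Condition C2, physical implementability, says that strings that can produce the same observation receive the same command. They prove that delay feasible SAPs are closed under union and that larger ones confuse fewer strings, and they compute a minimal transition-based one.

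Condition C2 cannot be avoided for an SAP defined on plant strings, since otherwise the agent does not know which command to issue. Condition C1 is a design choice, and it can be arbitrarily expensive (Example 1). The natural way to improve on [1] is therefore to keep C2 and drop C1. One might expect this to be routine, because bounded channels can be absorbed into a finite plant [7], [8].

In this paper, we show that the improvement is limited by computability, and we locate the limit. Events have unit duration, and $D$ is the sum of the two delay bounds.

1. If $k$ sensors at a time suffice for an implementable SAP, then $k+\dots+k^{D+1}$ suffice for a finite-state one that can be computed (Theorem 1). For $D\ge1$ and $k\ge2$, computable SAPs can need $k+(k-1)k^D$ (Theorem 2).
2. For $D\le1$, union closure and monotonicity survive without C1, and it is decidable whether any sensor can be switched off (Theorem 3).
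3. For $D\ge2$, all three properties fail (Example 2 and Theorem 4). There is a plant with no computable minimal SAP, and it is undecidable whether a solution of the problem in [1] can be improved by dropping C1.

The lower bounds concern SAPs in the sense of [1]. They do not apply to agents whose commands after a given plant string vary with the delays.

The closest earlier lower bound is due to Berwanger and van den Bogaard [9]. In their consensus games, two players must agree on a decision, and chains of indistinguishable plays simulate a computation. We borrow this idea. Solvability of their games is undecidable, but every solvable game has a computable winning strategy. Yin [10] proves related undecidability results for decentralized decisions over finite alphabets. These works have several observers with fixed observation maps. Here there is one observer, and it can remove every ambiguity caused by delays by leaving its sensors on. The main work is to force the ambiguity on any agent that tries to save sensors. Our upper bound combines the game of [3], [5] with look-ahead, as used in predictive networked control [11].

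Section II fixes the model, and Section III encodes counter machines in grids. Section IV treats the number of active sensors, and Section V treats minimal SAPs. Section VI gives an application to fault diagnosis, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Networked DESs

A plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with all states reachable and with generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(q_0,s)$. Each event in $\Sigma_o\subseteq\Sigma$ has a sensor, which we identify with the event. The other events are unobservable, and $P$ erases them. For a string $s$, let $s^j$ be its prefix of length $j$, and let $s_{-i}=s^{\max\{0,|s|-i\}}$.

We use the network of [1], with every transition taking one unit of time. Each event is communicated to the agent before more than $N_o$ further events occur. This triggers a command, which is executed before more than $N_c$ further events occur. Both channels are first-in-first-out (FIFO), and the initial command is in effect from the start. Put $D=N_o+N_c$.

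**Definition 1.** (Schedule) A *schedule* for $s=\sigma_1\cdots\sigma_n$ is a sequence of integers $j_1\le\dots\le j_n$ with $\max\{0,i-1-D\}\le j_i\le i-1$. The *zero-delay* schedule is $j_i=i-1$.

**Proposition 1.** In a run of the network on $s$, let $j_i$ be the number of non-initial commands executed before $\sigma_i$ occurs. The sequences that arise are exactly the schedules for $s$.

*Proof.* See Appendix A. ∎

### B. Sensor Activation

An SAP is a map $\Omega:\mathcal L(G)\to2^{\Sigma_o}$. Under a schedule, $\sigma_i$ is *seen* if $\sigma_i\in\Omega(s^{j_i})$, and *missed* otherwise. The seen events form an *observation* of $s$. Let $O_\Omega(s)$ be the set of all observations of $s$, and let $\theta_\Omega(s)$ be the zero-delay one. We write $s\sim_\Omega s'$, or $s\sim s'$, if $O_\Omega(s)\cap O_\Omega(s')\ne\emptyset$. This relation need not be transitive. Appending unobservable events to $s$ does not change $O_\Omega(s)$.

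By Proposition 1, the conditions of [1, Definition 3] read as follows.

- **C1:** whether an event of a string is seen does not depend on the schedule.
- **C2:** $s\sim s'$ implies $\Omega(s)=\Omega(s')$.

When $s$ has occurred, the agent holds a word in $\Theta_\Omega(s)=\bigcup_{i=0}^{N_o}O_\Omega(s_{-i})$. Under C1, this is the delayed observation mapping of [1]. An SAP *satisfies* a specification $\mathcal T_{spec}\subseteq Q\times Q$ if $\Theta_\Omega(s)\cap\Theta_\Omega(s')=\emptyset$ whenever $(\delta(s),\delta(s'))\in\mathcal T_{spec}$.

**Definition 2.** (Admissibility) An SAP is *implementable* if it satisfies C2, and *admissible* if it also satisfies $\mathcal T_{spec}$. Its *peak* is $\max_s|\Omega(s)|$. The *full* SAP has the constant value $\Sigma_o$.

SAPs are ordered by pointwise inclusion. An SAP is *finite-state* if a finite automaton with output computes it, and *computable* if a Turing machine does. If the agent has any program that turns observations into the commands of $\Omega$, then $\Omega$ is computable, by simulating that program without delays.

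**Lemma 1.** Let $\Omega$ be implementable, and let all strings below be in $\mathcal L(G)$.

1. If $p\sim p'$ and $P(t)=P(t')$, then $pt\sim p't'$. In particular, strings with the same projection receive the same command.
2. If $|w|\le D$ and the event $e$ is not in $\Omega(p)$, then $pwet\sim pwt$.

*Proof.* See Appendix B. ∎

It is convenient to describe plants by languages. Let $L$ be regular and prefix-closed. A *test* is a pair $(X,Y)$ of regular subsets of $L$. An SAP on $L$ *passes* it if $s\not\sim s'$ for all $s\in X$ and $s'\in Y$.

**Lemma 2.** Given $L$, finitely many tests, and $N_o$, one can compute a plant and a specification with the same sensors such that restriction to $L$ is a bijection from the admissible SAPs to the implementable SAPs on $L$ that pass all tests. The bijection and its inverse preserve inclusion, peak, C1, computability, and being finite-state.

*Proof.* See Appendix C. ∎

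**Example 1.** Let $D\ge1$, $m\ge2$, $\Sigma_o=\{\sigma_0,\dots,\sigma_{m-1}\}$, and $L=\Sigma_o^*$. A pointer $i\in\mathbb Z_m$ starts at $0$ and advances when $\sigma_i$ occurs. The tests separate strings with different pointer values.

Applied to the strings $s\tau\sigma$, C1 gives $\Omega(s\tau)=\Omega(s)$. So a delay feasible SAP is constant, and it needs all $m$ sensors to pass the tests. In contrast, the SAP that activates $\sigma_i,\dots,\sigma_{i+D}$ at pointer value $i$ sees every advancing event under every schedule. Each observation therefore determines the pointer. This SAP is admissible and has peak at most $D+1$, independently of $m$.

## III. Counter Machines as Mazes

Both lower bounds start from a labelling problem on a grid. A subset of $\mathbb N^d$ is *recognizable* if it is a finite union of products of ultimately periodic subsets of $\mathbb N$. Let $\mathbf 1_\ell$ be the $\ell$th unit vector.

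**Definition 3.** (Maze) A *maze* over a finite set $C$ consists of a dimension $d\ge1$ and recognizable subsets $E_1,\dots,E_d$ and $V_c$, $c\in C$, of $\mathbb N^d$. Its undirected graph on $\mathbb N^d$ has the edges $\{v,v+\mathbf 1_\ell\}$ for $v\in E_\ell$. A *labelling* is a map $\chi:\mathbb N^d\to2^C$ that is constant on connected components and has $c\in\chi(v)$ for all $v\in V_c$. Its *width* is $\max_v|\chi(v)|$. It is *finite* if $\chi(v)=\emptyset$ for all but finitely many $v$.

Two classes are *inseparable* if no algorithm that halts on every input accepts all members of the first and rejects all members of the second.

**Lemma 3.** Let $|C|\ge2$.

1. Some maze over $C$ has a labelling of width $1$, while all its computable labellings have width $|C|$.
2. The mazes with a finite labelling of width $1$ are inseparable from the mazes in which every labelling has width $|C|$.

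*Proof.* See Appendix D. ∎

## IV. Number of Active Sensors

### A. Problem Formulation

**Problem 1.** (Peak Minimization) Given $G$, $\mathcal T_{spec}$, $N_o$, and $N_c$, find an admissible SAP of least peak.

By Example 1, delay feasible SAPs do not approximate this optimum within any function of the optimum and $D$.

### B. Upper Bound

We first solve the delay-free problem. We then activate every sensor that its solution might request within $D$ steps, and ignore the readings that it did not request.

**Theorem 1.** There is an algorithm that, given an instance of Problem 1 and $k\ge1$, either correctly reports that no admissible SAP has peak at most $k$, or returns an admissible SAP with at most $2^{|Q|}$ states and peak at most
$$k+k^2+\dots+k^{D+1}.$$

*Proof.* See Appendix E. ∎

### C. Lower Bound

**Theorem 2.** Fix $N_o,N_c$ with $D\ge1$. Let $k\ge2$ and $m=k+(k-1)k^D$.

1. There are a plant with $m$ sensors and a specification for which some admissible SAP has peak at most $k$, but every computable admissible SAP has peak $m$.
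2. Among instances with $m$ sensors whose full SAP is admissible, those with a finite-state admissible SAP of peak at most $k$ are inseparable from those in which every admissible SAP has peak $m$.

*Proof.* See Appendix F. ∎

The idea is as follows. The plant spells out a point of a maze in unary, using $D$ events to announce the letter for each coordinate. The first copy of that letter may follow the announcement immediately. To see it for certain, the agent must activate all candidate letters in advance. An agent that leaves one off can miscount by one, and C2 then forces equal commands at neighbouring points of the maze.

**Remark 1.** The bounds of Theorems 1 and 2 differ by a factor of at most $(k/(k-1))^2$, for every $D\ge1$. Thus, as $k\to\infty$, computable SAPs need $(1+O(1/k))k^{D+1}$ sensors in the worst case when unrestricted ones need $k$. By item 2, no algorithm achieves the guarantee of Theorem 1 with any bound below $m$. Already for $D=1$ and four sensors, it is undecidable whether two at a time suffice.

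## V. Minimal Sensor Activation Policies

### A. Problem Formulation

The objective in [1] is minimality under inclusion, with no bound on the peak. We now drop C1 and the transition-based restriction from [1, Problem 1].

**Problem 2.** (Minimal Activation) Given an instance whose full SAP is admissible, find an admissible SAP that properly contains no other admissible SAP.

**Remark 2.** A solution always exists. View SAPs as infinite binary sequences. Admissibility is a computable list of conditions, each involving finitely many bits. By compactness there is a lexicographically least admissible SAP. It is minimal, and it can be computed with an oracle for the halting problem.

### B. Total Delay at Most One

The algorithms in [1] rest on monotonicity [1, Lemma 1] and union closure [1, Theorem 1]. For small delays, neither needs C1.

**Theorem 3.** Let $D\le1$.

1. If $\Omega'\subseteq\Omega$ and $\Omega'$ is implementable, then $s\sim_\Omega s'$ implies $s\sim_{\Omega'}s'$. Consequently, implementable SAPs are closed under union.
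2. It is decidable whether an admissible SAP other than the full one exists.

*Proof.* See Appendix G. ∎

### C. Total Delay at Least Two

For $D\ge2$, the FIFO property links consecutive events. Seeing a newly activated sensor shows that the new command has arrived. An agent that keeps this sensor on loses that information.

**Example 2.** Let $D\ge2$, let $\Sigma_o=\{a,\sharp,x,y\}$, and let $u$ be unobservable. Let $L$ consist of the prefixes of $s=\sharp xya$ and $s'=\sharp u^Dxa$. Define $\Omega_1(\varepsilon)=\Omega_1(s)=\{a,\sharp\}$, and $\Omega_1=\Sigma_o$ elsewhere. Then
$$O_{\Omega_1}(s)=\{\sharp xya,\ \sharp ya,\ \sharp a\},\qquad O_{\Omega_1}(s')=\{\sharp xa\}.$$
Hence $\Omega_1$ is implementable and separates $s$ from $s'$. The constant SAP $\Omega_2=\{x\}$ is also implementable.

Under $\Omega_1\cup\Omega_2$, the schedule $(0,0,0,3)$ for $s$ yields $\sharp xa$. So $s\sim s'$, although their commands differ, and the union is not implementable. Raising its value at $s$ to $\Sigma_o$ gives an implementable superset of $\Omega_1$ that confuses $s$ with $s'$. Thus both parts of Theorem 3.1 fail.

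With this effect, a specification can allow one sensor to be off only if others are off as well. We use it to make a single deactivation, anywhere, commit the agent to labelling an entire maze.

**Theorem 4.** Fix $N_o,N_c$ with $D\ge2$.

1. There are a plant with six sensors and a specification for which the full SAP is admissible and not minimal, but is the only computable admissible SAP. In particular, Problem 2 has no computable solution for this instance.
2. Among instances with six sensors, those with a finite-state admissible SAP other than the full one are inseparable from those whose only admissible SAP is the full one.

Both statements hold for instances in which the full SAP is the only delay feasible SAP that satisfies the specification.

*Proof.* See Appendix H. ∎

**Remark 3.** On these instances, the only solution of [1, Problem 1] is the full SAP. So no algorithm can tell whether that solution can be improved by an implementable SAP, even if the improvement is required to be finite-state.

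## VI. Application

Let $\mathcal L(G)$ be live, meaning that every string has a continuation, and let $\varphi$ be a fault event. Following [1, Definition 4], the plant is *delay $K$-diagnosable* under $\Omega$ if the following holds. Whenever $s$ ends with $\varphi$, $st\in\mathcal L(G)$, and $|t|\ge K$, every $s'$ with $\Theta_\Omega(st)\cap\Theta_\Omega(s')\neq\emptyset$ contains $\varphi$. Theorem 2 carries over to this task at the cost of one sensor.

**Corollary 1.** Let $D\ge1$, $k\ge2$, and $K=N_o+1$. Some live plant is delay $K$-diagnosable under an implementable SAP of peak at most $k+1$, but under no computable implementable SAP of peak below $k+(k-1)k^D$. It is undecidable whether a given live plant is delay $K$-diagnosable under some implementable SAP of peak at most $k+1$.

*Proof.* See Appendix I. ∎

## VII. Conclusion

We have studied what remains of the framework of [1] when only physical implementability is required, for events of unit duration. The savings over delay feasible SAPs can be arbitrarily large. An algorithm can guarantee about $k^{D+1}$ active sensors when the optimum is $k$, and this is asymptotically the best possible. From total delay two onward, there are plants in which savings exist but no computable SAP realizes any of them. We leave open the lower-order terms in Remark 1, and whether Problem 2 always has a computable solution when $D=1$.

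## Appendix

### A. Proof of Proposition 1

The $\ell$th command is executed after $\sigma_\ell$ and before $\sigma_{\ell+D+1}$. So every run gives a schedule.

Conversely, take a schedule, and for $1\le\ell\le n$ let $r_\ell=|\{i:j_i<\ell\}|$. This sequence is nondecreasing, and $\ell\le r_\ell\le\ell+D$. Communicate $\sigma_\ell$ after $\min\{r_\ell,\ell+N_o\}$ events, and execute its command after $r_\ell$ events. This respects FIFO and both bounds. The $\ell$th command precedes $\sigma_i$ exactly when $j_i\ge\ell$. ∎

### B. Proof of Lemma 1

1) Take schedules witnessing $p\sim p'$, and extend them by $j_i=i-1$. We use induction on $|t|+|t'|$. A leading unobservable event of $t$ or $t'$ can be moved into $p$ or $p'$. Otherwise, both strings are empty or both begin with the same event $\sigma$. Since $\Omega(p)=\Omega(p')$, this event is seen in both strings or missed in both. Hence $p\sigma\sim p'\sigma$.

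2) Use zero delay on $p$, and use the index $j=|p|$ for all events of $we$. This is allowed because $|w|\le D$. The event $e$ is missed, so $pwe\sim pw$. Now apply item 1. ∎

### C. Proof of Lemma 2

Let $z$ be a new unobservable event. Take a deterministic automaton generating $Lz^*$ whose state determines membership in $Xz^{N_o}$ and in $Yz^{N_o}$ for every test $(X,Y)$. Let $\mathcal T_{spec}$ consist of the pairs $(\delta(sz^{N_o}),\delta(s'z^{N_o}))$ with $s\in X$ and $s'\in Y$ for some test.

We have $O_\Omega(sz^j)=O_\Omega(s)$. So the implementable SAPs on $Lz^*$ are exactly the extensions $\Omega(sz^j)=\Omega(s)$ of the implementable SAPs on $L$. Moreover, $\Theta_\Omega(sz^{N_o})=O_\Omega(s)$, so satisfying $\mathcal T_{spec}$ is the same as passing all tests. The listed properties are clearly unaffected by the extension. ∎

### D. Proof of Lemma 3

We use deterministic counter machines, which simulate Turing machines effectively [12]. A transition $\tau=(q,g,\eta,q')$ has a guard $g$ that tests counters for zero or positivity, and an update $\eta$ that is zero or plus or minus a unit vector. Only positive counters are decremented.

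*Embedding.* Use one coordinate for each counter, one for each state, and two coordinates $\tau,\tau'$ for each transition $\tau$. Represent the configuration $(q,n)$ by $2n+\mathbf 1_q$. Represent the step by $\tau$ from $(q,n)$ by the path
$$\begin{aligned}
&2n+\mathbf 1_q,\quad 2n+\mathbf 1_q+\mathbf 1_\tau,\quad 2n+\mathbf 1_\tau,\quad 2n+\eta+\mathbf 1_\tau,\quad 2n+\eta+\mathbf 1_\tau+\mathbf 1_{\tau'},\\
&2n+\eta+\mathbf 1_{\tau'},\quad 2n+2\eta+\mathbf 1_{\tau'},\quad 2n+2\eta+\mathbf 1_{\tau'}+\mathbf 1_{q'},\quad 2n+2\eta+\mathbf 1_{q'},
\end{aligned}$$
omitting repetitions if $\eta=0$. As $n$ ranges over the solutions of $g$, the lower endpoint of each edge ranges over a recognizable set. This defines the sets $E_\ell$.

An interior vertex determines $\tau$ through its transition coordinates. It then determines $n$ through its other coordinates and the parities of the counters. Hence these paths have disjoint interiors. Two configurations are therefore connected in the maze exactly when they are connected in the undirected configuration graph. By determinism, a component contains at most one halting configuration, and if it contains one, all its configurations lead to it.

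1) Let $(\phi_n)$ be the standard enumeration of the partial computable functions, and identify $C$ with a set of integers. Take a machine that, on input $n$, halts in state $h_c$ if $\phi_n(n)=c\in C$. Let $V_c$ consist of all configurations with state $h_c$. Each component meets at most one $V_c$, so there is a labelling of width $1$.

Suppose that $\chi$ is a computable labelling of width below $|C|$. Let $\gamma(n)$ be the least element of $C$ missing from the label of the initial configuration with input $n$. Then $\gamma$ is total and computable, say $\gamma=\phi_r$. The initial configuration with input $r$ is connected to $V_{\gamma(r)}$. So its label contains $\gamma(r)$, a contradiction.

2) Consider machines started with zero counters, with halting states *yes* and *no*. Those that halt in *no* are inseparable from those that halt in *yes* [13]. Given such a machine, add a clock counter that is incremented before each original transition. Take one copy of the control for each $c\in C$, and merge the *yes* states of all copies. Let $V_c$ contain only the initial configuration of copy $c$.

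If the machine halts in *yes*, all copies reach the same configuration. Every labelling then takes the value $C$ there.

If it halts in *no*, the copies reach different halting configurations, which lie in different components. These components are finite, because every configuration has finitely many predecessors and the clock bounds the length of backward paths. Label the component of copy $c$ by $\{c\}$ and all other points by $\emptyset$. This is a finite labelling of width $1$. ∎

### E. Proof of Theorem 1

Let $\mathcal T'$ be the set of state pairs from which a pair in $\mathcal T_{spec}$ can be reached by two strings of length at most $N_o$. By the definition of $\Theta_\Omega$, an SAP satisfies $\mathcal T_{spec}$ if and only if $s\sim s'$ implies $(\delta(s),\delta(s'))\notin\mathcal T'$.

For $Z\subseteq Q$ and $\gamma\subseteq\Sigma_o$, let $U(Z,\gamma)$ be the set of states reachable from $Z$ by events outside $\gamma$. Call $\mathcal W\subseteq2^Q$ *closed* if every $Z\in\mathcal W$ has a command $\gamma_Z$ with $|\gamma_Z|\le k$ such that

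- $U(Z,\gamma_Z)\times U(Z,\gamma_Z)$ is disjoint from $\mathcal T'$, and
- $\delta(U(Z,\gamma_Z),\sigma)\in\mathcal W$ for all $\sigma\in\gamma_Z$.

The largest closed family $\mathcal W$ is computed by repeatedly deleting sets that have no such command.

Suppose that $\Omega$ is admissible with peak at most $k$. For $o\in\Sigma_o^*$, let $Z_o$ consist of the states $\delta(s)$ such that $\theta_\Omega(s)=o$ and no proper prefix of $s$ has zero-delay observation $o$. By C2, all strings with zero-delay observation $o$ have one command $\gamma$. Hence
$$U(Z_o,\gamma)=\{\delta(s):\theta_\Omega(s)=o\},$$
and the image of this set under $\sigma\in\gamma$ is $Z_{o\sigma}$. So the sets $Z_o$ form a closed family, with $\gamma_\emptyset=\emptyset$, and this family contains $Z_\varepsilon=\{q_0\}$. If $\{q_0\}\notin\mathcal W$, the algorithm can therefore report that no such $\Omega$ exists.

Otherwise, define an automaton on $\mathcal W$ by
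$$Z\cdot\sigma=\begin{cases}\delta(U(Z,\gamma_Z),\sigma)&\text{if }\sigma\in\gamma_Z,\\ Z&\text{otherwise.}\end{cases}$$
Put $Z(s)=\{q_0\}\cdot s$ for $s\in\Sigma^*$, and return
$$\Omega'(s)=\bigcup_{t\in\Sigma^*,\ |t|\le D}\gamma_{Z(st)}.$$
At most $k$ events move the automaton out of any state. So at most $1+k+\dots+k^D$ states occur in this union, which gives the bound on the peak.

Call an event $\sigma_i$ of $s$ *relevant* if $\sigma_i\in\gamma_{Z(s^{i-1})}$. A relevant event belongs to $\Omega'(s^j)$ whenever $i-1-D\le j\le i-1$, so it is seen under every schedule. The other events do not move the automaton. Hence $Z(o)=Z(s)$ for all $o\in O_{\Omega'}(s)$.

Thus $s\sim s'$ implies $Z(s)=Z(s')$, which gives C2. By induction on $|s|$, we have $\delta(s)\in U(Z(s),\gamma_{Z(s)})$. So $s\sim s'$ also implies $(\delta(s),\delta(s'))\notin\mathcal T'$. ∎

### F. Proof of Theorem 2

*Construction.* Let $A$ be a set of $k$ sensors, and fix $a\in A$. For each $w\in A^D$, take a set $B_w$ of $k-1$ new sensors. Put $B=\bigcup_wB_w$ and $\Sigma_o=A\cup B$, so that $|\Sigma_o|=m$. Let $u$ be unobservable. Fix a maze over $C=\Sigma_o$.

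For $e\in B_w$ and $n\ge0$, define the blocks
$$S(e,n)=u^D\,w\,u^D\,e^n\,a,\qquad H(e,n)=u^D\,w\,e\,u^D\,e^n\,a.$$
For $0\le i\le d$, $\mathbf e\in B^i$, and $v\in\mathbb N^i$, put $p(\mathbf e,v)=S(e_1,v_1)\cdots S(e_i,v_i)$. Let $p_\ell(\mathbf e,v)$ be the same string with $H$ in place of $S$ in block $\ell$.

There is one test $(X,Y)$. The set $Y$ consists of all strings $p(\mathbf e,v)$. The set $X$ consists of the strings $p(\mathbf e,v)u^D\sigma$ such that either $i<d$ and $\sigma\in A$, or $i=d$ and $v\in V_\sigma$.

Let $L$ be the prefix closure of $X\cup Y$ together with the following strings, where $i=d$ and $1\le\ell\le d$:

- $p_\ell(\mathbf e,v)$, for $v\in E_\ell$;
- $p_\ell(\mathbf e,v)$ without its last event, for all $v$.

These languages are regular because the maze is given by recognizable sets. Apply Lemma 2.

Let $N(o)$ count the letters of $A$ in $o$. The projection of a string in $Y$ has $N\equiv0\pmod{D+1}$ and does not end in $B$. The projection of a string in $X$ has $N\equiv1\pmod{D+1}$ or ends in $B$. Hence any SAP that sees all sensor events of the strings in $X\cup Y$ passes the test. In particular, the full SAP is admissible.

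*From a labelling to an SAP.* Let $\chi$ have width $1$. Define $R(s)=f(P(s))$, where $f$ is as follows.

- If $N(o)<d(D+1)$ and $N(o)\equiv D\pmod{D+1}$, then $f(o)=\{a\}\cup B_w$, where $w$ consists of the last $D$ letters of $A$ in $o$.
- For the other words with $N(o)<d(D+1)$, let $f(o)=A$.
- If $o=P(p(\mathbf e,v))$ with $v\in\mathbb N^d$, then $f(o)=\chi(v)$.
- Otherwise, $f(o)=\emptyset$.

The peak of $R$ is at most $k$, and $R$ is finite-state if $\chi$ is finite.

After a factor $u^D$, every command issued up to the start of that factor has been executed. Hence, under every schedule:

- the letters of $w$ in a block occur under the command $A$;
- the letters of $e^na$ occur under $\{a\}\cup B_w$;
- the last letter of a string in $X$ occurs under $A$ or $\chi(v)$, and belongs to that command.

So every sensor event is seen, except possibly the extra $e$ in an $H$-block. In particular, $R$ passes the test.

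Missing the extra $e$ does not affect $f$ before $d$ blocks are complete. When they are complete, it changes the vector of counts from $v+\mathbf 1_\ell$ to $v$, where $v\in E_\ell$, and these points have the same label. Thus $f(o)=R(s)$ for all $o\in O_R(s)$. So $R$ is implementable, and hence admissible.

*From an SAP to a labelling.* Let $\Omega$ be admissible with peak below $m$. If $p\in Y$ and $pu^D\sigma\in X$, then $\sigma\in\Omega(p)$. Otherwise, Lemma 1.2 would give $pu^D\sigma\sim pu^D$, and hence $pu^D\sigma\sim p$.

We choose $e_1,\dots,e_d\in B$ successively so that, for all $i<d$,
$$e_{i+1}\notin\Omega\big(p((e_1,\dots,e_i),v)\big)\quad\text{for all }v\in\mathbb N^i.\tag{1}$$
Suppose that $\mathbf e=(e_1,\dots,e_i)$ has been chosen, where $0\le i\le d$. Let $\ell\le i$ and $p_\ell(\mathbf e,v)\in L$. By (1), $e_\ell$ is absent from the command after the first $\ell-1$ blocks, and hence from the command after the following $u^D$. Lemma 1.2 gives $p_\ell(\mathbf e,v)\sim p(\mathbf e,v)$. Also, $p_\ell(\mathbf e,v)$ has the same projection as $p(\mathbf e,v+\mathbf 1_\ell)$. By C2 and Lemma 1.1,
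$$\Omega(p(\mathbf e,v))=\Omega(p(\mathbf e,v+\mathbf 1_\ell)).\tag{2}$$

If $i<d$, every $p_\ell(\mathbf e,v)$ is in $L$. By (2), $\Omega(p(\mathbf e,v))$ does not depend on $v$. This command contains $A$ and has fewer than $m$ elements, so it omits some $e_{i+1}\in B$. This continues the construction.

If $i=d$, then (2) holds for $v\in E_\ell$. Hence $\chi(v)=\Omega(p(\mathbf e,v))$ is constant on components. It contains $\sigma$ for $v\in V_\sigma$, so it is a labelling of width below $m$. Since $\mathbf e$ is a fixed finite tuple, $\chi$ is computable if $\Omega$ is.

The instance is computable from the maze. Both claims now follow from Lemma 3. ∎

### G. Proof of Theorem 3

1) We use induction on $|s|+|s'|$. Fix schedules that give $s$ and $s'$ a common observation under $\Omega$.

Suppose that $s=t\sigma$ and that $\sigma$ is missed, using index $j$. Then $t\sim_\Omega s'$, so $t\sim_{\Omega'}s'$. Since $D\le1$, we have $j\ge|t|-1$, so *every* schedule for $t$ can be extended by $j$. The event $\sigma$ is then missed under $\Omega'\subseteq\Omega$ as well, and $s\sim_{\Omega'}s'$. The same argument applies if the last event of $s'$ is missed.

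In the remaining case, both strings are empty or both end with the same seen event. Remove that event, and apply the induction hypothesis and Lemma 1.1.

If $\Omega_1$ and $\Omega_2$ are implementable, then $s\sim_{\Omega_1\cup\Omega_2}s'$ implies $s\sim_{\Omega_i}s'$ for $i=1,2$. So the union satisfies C2.

2) By item 1, the answer is negative unless the full SAP is admissible. Assume that it is. For $o\in P(\mathcal L(G))$ and $\sigma\in\Sigma_o$, define
$$\Omega_{o,\sigma}(t)=\begin{cases}\Sigma_o\setminus\{\sigma\}&\text{if }P(t)\in o\sigma^*,\\ \Sigma_o&\text{otherwise.}\end{cases}$$
The only sensor events that this SAP can miss are occurrences of $\sigma$ after the projection has reached $o$. Hence an observation of $t$ lies in $o\sigma^*$ exactly when $P(t)$ does, and $\Omega_{o,\sigma}$ is implementable.

Let $\Omega$ be admissible and not full. Choose $s$ and $\sigma\in\Sigma_o\setminus\Omega(s)$, and put $o=P(s)$. By Lemma 1.1, every string with projection $o$ has the command $\Omega(s)$. With zero delay, further occurrences of $\sigma$ are missed, so by C2 they leave this command unchanged. Thus $\Omega\subseteq\Omega_{o,\sigma}$. By item 1, $\Omega_{o,\sigma}$ is admissible. It therefore suffices to decide whether some $\Omega_{o,\sigma}$ is admissible.

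Under $\Omega_{o,\sigma}$, a string whose projection does not begin with $o$ is confused only with strings of the same projection. Such pairs cause no violation, because the full SAP is admissible. Every other string factors as $t_0t_1$, where $t_0$ is its shortest prefix with projection $o$. Its observations are $o$ followed by a word from a set that depends only on $t_1$, on $\sigma$, and on whether $o=\varepsilon$.

By the criterion at the start of Appendix E, admissibility thus depends only on $\sigma$, on whether $o=\varepsilon$, and on the set of possible states $\delta(t_0)$. This set is updated deterministically as $o$ grows, so it suffices to check $|o|\le2^{|Q|}$.

Each check is effective. For a finite-state SAP, the observations of the strings that lead to a given state form a regular language. It is accepted by a nondeterministic automaton that stores the plant state, the SAP state, and the current and pending commands. ∎

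### H. Proof of Theorem 4

*Construction.* Let $\Sigma_o=\{a,\sharp,b_0,b_1,x_0,x_1\}$ and $\Lambda=\Sigma_o\setminus\{\sharp\}$. Read the subscript of $b_i$ modulo $2$. Let $u$ be unobservable. For $o\in\Sigma_o^*$, let $[o]$ be the string obtained by putting $u^D$ before every letter. Let $\rho(o)$ be the length of the suffix of $o$ that starts at the first $\sharp$, or $0$ if there is none.

Fix a maze over $C=\{0,1\}$. For $v\in\mathbb N^d$ and $0\le i\le d$, put
$$o_i(v)=a\,b_1^{v_1}\,a\,b_2^{v_2}\cdots a\,b_i^{v_i},\qquad o_0(v)=\varepsilon.$$
Let $h_\ell(v)$ be $[o_d(v)]$ with one extra $b_\ell$ inserted immediately after the $\ell$th $a$. The tests are as follows.

- **T1.** $X=\{[o]:\rho(o)\text{ odd}\}$ and $Y=\{[o]:\rho(o)\text{ even}\}$.
- **T2.** For each $x\in\{x_0,x_1\}$ and $y\in\Sigma_o\setminus\{x\}$: $X=\{[o]\,\sharp xy:o\in\Lambda^+\}$ and $Y=\{[o\sharp x]:o\in\Lambda^+\}$.
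- **T3.** For each $y\in\Sigma_o\setminus\{b_1\}$: $X=\{\sharp b_1y\}$ and $Y=\{[\sharp b_1]\}$.
- **T4.** For each $0\le i\le d$: $X$ consists of the strings $[o_i(v)a]\,b_ib_{i+1}$, and $Y$ of the strings $[o_i(v)a]$ and $[o_i(v)ab_i]$. Here $v$ is arbitrary if $i<d$, and $v\in V_0$ if $i=d$.
- **T5.** $X=\{[o_d(v)ab_d]:v\in V_1\}$ and $Y=\{[o_d(v)a]:v\in V_1\}$.

Let $L$ be the prefix closure of all test strings, all strings $h_\ell(v)$, and the strings $h_\ell(v)[a]$ with $v\in E_\ell$. By T1, $L$ contains every $[o]$. All these languages are regular. Apply Lemma 2.

The full SAP is admissible. In T1, the two sides differ in the parity of $\rho$. In T2 and T3, they differ in the word after the first $\sharp$. In T4 and T5, they differ in the last letter.

*From a labelling to an SAP.* Let $\chi$ have width $1$. Define $R(s)=f(P(s))$ as follows. If $o$ contains $\sharp$, then $f(o)=\Sigma_o$. Otherwise, let $i$ be the number of occurrences of $a$ in $o$, capped at $d+1$, and put
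$$f(o)=\begin{cases}\{a,\sharp,b_{d+1},b_d\}&\text{if }i=d+1\text{ and }1\in\chi(v(o)),\\ \{a,\sharp,b_i\}&\text{otherwise.}\end{cases}$$
Here $v(o)_\ell$ counts the letters $b_\ell$ between the $\ell$th and the $(\ell+1)$st $a$. The SAP $R$ is not full, and it is finite-state if $\chi$ is finite.

The events $a$ and $\sharp$ are always seen. So $f(o)=R(s)$ for all $o\in O_R(s)$ if $s$ contains $\sharp$ or has at most $d$ occurrences of $a$. In the remaining case, consider the prefix of $s$ that ends at the $(d+1)$st $a$. If it has the form $[o']$, every counted letter is seen. Otherwise it is $h_\ell(v)[a]$ with $v\in E_\ell$. The observed counts are then $v$ or $v+\mathbf 1_\ell$, which have the same label. Hence $R$ is implementable. We now check the tests.

- *T1.* In $[o]$, the first $\sharp$ and all later letters are seen. So $\rho$ is preserved.
- *T2 and T3.* Write $x=b_1$ for T3. In a string of $X$, no command issued before the first $\sharp$ contains $x$. If $x$ is seen, a full command is in effect, and by FIFO $y$ is seen too. The observed word after the first $\sharp$ is therefore $xy$, $y$, or $\varepsilon$. For a string of $Y$, it is $x$.
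- *T4.* The last two events of a string in $X$ occur under the old command $\{a,\sharp,b_i\}$ or the new command $\{a,\sharp,b_{i+1}\}$. For $i=d$, this uses $\chi(v)=\{0\}$. If $b_i$ is missed, the new command is in effect, so $b_{i+1}$ is seen. Hence the observation does not end with $a$. Every observation of a string in $Y$ does end with $a$.
- *T5.* Observations of strings in $X$ end with $b_d$, and those of strings in $Y$ end with $a$.

Thus $R$ is admissible.

*From an SAP to a labelling.* Let $\Omega$ be admissible and not full. Put $F(o)=\Omega([o])$. By Lemma 1.1, $\Omega(s)=F(P(s))$ for all $s\in L$.

**Step 1: $\sharp\in F(o)$ for all $o$, and $F(o)=\Sigma_o$ if $o$ contains $\sharp$.** If $\sigma\notin F(o)$, then $[o\sigma]\sim[o]$ by Lemma 1.2. If $\sigma=\sharp$ or $o$ contains $\sharp$, this violates T1.

**Step 2: $F(\varepsilon)\ne\Sigma_o$.** Suppose otherwise. Let $o\tau$, with $\tau$ a letter, be a shortest word at which $F$ omits some sensor $y$. By Step 1, $o\tau\in\Lambda^+$. Choose $x\in\{x_0,x_1\}\setminus\{y\}$, and put $n=|[o]u^D|$.

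Schedule $[o]u^D\tau\sharp xy$ with zero delay on its first $n$ events, and with the indices $n,n,n,n+1$ on the last four. This is allowed because $D\ge2$. The events $\tau,\sharp,x$ occur under $F(o)=\Sigma_o$, and $y$ occurs under $F(o\tau)$. So the observation is $o\tau\sharp x$. By the choice of $o\tau$ and Step 1, this is also the zero-delay observation of $[o\tau\sharp x]$. This violates T2.

**Step 3: $b_1\notin F(\varepsilon)$.** Otherwise, Step 2 gives a sensor $y\ne b_1$ outside $F(\varepsilon)$. The schedule $(0,0,0)$ for $\sharp b_1y$ yields $\sharp b_1$. By Step 1, so does $[\sharp b_1]$. This violates T3.

**Step 4: if $b_{i+1}\notin F(o_i(v))$, and $i<d$ or $v\in V_0$, then $b_i\notin F(o_i(v)a)$.** Put $n=|[o_i(v)]u^D|$ and $\omega=\theta_\Omega([o_i(v)a])$. Schedule $[o_i(v)a]\,b_ib_{i+1}$ with zero delay up to its last $a$, and with the index $n$ on its last two events. Again this is allowed because $D\ge2$.

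The event $b_{i+1}$ is missed, so the observation is $\omega$ or $\omega b_i$. The word $\omega$ is an observation of $[o_i(v)a]$, so T4 excludes it. If $b_i\in F(o_i(v)a)$, then $\omega b_i$ is an observation of $[o_i(v)ab_i]$, and T4 excludes it as well. Hence $b_i\notin F(o_i(v)a)$.

**Step 5: $b_{i+1}\notin F(o_i(v))$ for all $v$ and all $0\le i\le d$.** Step 3 is the case $i=0$. Assume the claim for some $i<d$. By Step 4, $b_{i+2}=b_i\notin F(o_i(v)a)$.

For every $n$, the string $[o_i(v)a]\,b_{i+1}\,[b_{i+1}^n]$ is a prefix of some $h_{i+1}(v')$, so it lies in $L$. By Lemma 1.2, with $p=[o_i(v)]u^D$ and $w=a$, it is confused with $[o_i(v)ab_{i+1}^n]$. Its projection is $o_i(v)ab_{i+1}^{n+1}$. Hence $F(o_i(v)ab_{i+1}^n)$ does not depend on $n$, which proves the claim for $i+1$.

**Step 6: the labelling.** Let $v\in E_\ell$. By Step 5 and Lemma 1.2, $h_\ell(v)[a]\sim[o_d(v)a]$. The projection of $h_\ell(v)[a]$ is $o_d(v+\mathbf 1_\ell)a$. So $F(o_d(v)a)$ is constant on the components of the maze. Define
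$$\chi(v)=\begin{cases}\{1\}&\text{if }b_d\in F(o_d(v)a),\\ \{0\}&\text{otherwise.}\end{cases}$$
Steps 4 and 5 give $\chi(v)=\{0\}$ on $V_0$. Test T5 and Lemma 1.2 give $\chi(v)=\{1\}$ on $V_1$. Thus $\chi$ is a labelling of width $1$, and it is computable if $\Omega$ is.

Items 1 and 2 now follow from Lemma 3. Finally, by Steps 1 and 3, every admissible SAP other than the full one has $b_1\notin\Omega(\varepsilon)$ and $b_1\in\Omega(\sharp)$. Since $\sharp b_1\in L$, it violates C1. ∎

### I. Proof of Corollary 1

Take $L$, $X$, and $Y$ from Appendix F. Add a sensor $\diamond$ and unobservable events $\varphi$ and $z$. Let $L^\dagger$ be the prefix closure of
$$Lz^*\ \cup\ Y\diamond z^*\ \cup\ X\varphi\diamond z^*.$$
This language is regular and live.

Let $\Omega$ be implementable on $L$ and pass the test. Give a string without $\diamond$ the command of its longest prefix in $L$, together with $\diamond$. Give all other strings the command $\{\diamond\}$. The event $\diamond$ is always seen, so this SAP is implementable, and its peak is larger by at most one.

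Once $K=N_o+1$ events have followed the fault, the agent holds a word in $O_\Omega(s)\diamond$ with $s\in X$. For a fault-free string, every word that the agent can hold and that contains $\diamond$ lies in $O_\Omega(s')\diamond$ with $s'\in Y$. These sets are disjoint, so the plant is delay $K$-diagnosable.

Conversely, let $\Omega^\dagger$ be implementable and achieve delay $K$-diagnosability. Restrict it to $L$ and delete $\diamond$ from its commands. This changes no observation on $L$, so the result $\Omega$ is implementable. If $s\sim s'$ with $s\in X$ and $s'\in Y$, then Lemma 1.1 gives $s\varphi\diamond z^{N_o}\sim s'\diamond$, contradicting diagnosability. So $\Omega$ passes the test. Its peak is no larger than that of $\Omega^\dagger$, and it is computable if $\Omega^\dagger$ is.

Since $k+1<k+(k-1)k^D$, both statements follow from the construction for Theorem 2. ∎
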